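# Regularized Nash Dynamics Need Not Find Nash: From Divergence to Convergence in Imperfect Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Nash Dynamics (R-NaD), the scheme behind DeepNash, repeatedly solves a KL-regularized zero-sum game and makes the solution the next reference policy. We show that this iteration can diverge in imperfect information games, even when each regularized game is solved exactly. For every regularization strength, and every subexponential annealing schedule, there is a game with four information states in which R-NaD, started from the uniform policy, becomes and remains almost maximally exploitable. The iteration can also execute arbitrary Boolean networks, and deciding whether its exploitability tends to zero is PSPACE-hard. We then restore convergence in two ways. We prove the conjecture of Perolat et al. that their importance-weighted iteration converges in all monotone games. We also repair R-NaD, without importance weights, by changing only the update of its reference policy.

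## 1 Introduction

Perolat et al. (2020) proposed to find equilibria with two loops. The inner loop solves a game whose rewards penalize deviation from a reference policy. The outer loop replaces the reference by that solution. The aim is to remove the bias of regularization without ever making the regularization weak.

Their paper contains two reward transformations. The *monotone* one divides the penalty by the opponents' reach probability. The *zero-sum* one pays each player's penalty to the opponent and involves no division, which makes it usable with sampled trajectories. They prove convergence of the outer loop for the monotone transformation when all equilibria are interior, and conjecture that interiority is unnecessary. R-NaD (Perolat et al., 2022), which was used to master Stratego, runs the outer loop with the zero-sum transformation and appeals to the earlier analysis.

In normal form games the distinction is immaterial. We show that in imperfect information games (IIG) it decides whether the method works. Our contributions are the following.

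- **Divergence.** R-NaD fails for every subexponential schedule of regularization strengths, in the last iterate, in every late iterate, and on average. It can fail even when the equilibrium is unique and interior (Theorem 4.1).
- **Universality.** R-NaD can execute any Boolean network, and deciding whether it converges on an explicitly given zero-sum game is PSPACE-hard (Theorem 5.1, Corollary 5.1).
- **The conjecture.** With the monotone transformation, the outer loop converges in every monotone game (Theorem 6.1).
- **A repair.** R-NaD regains a guarantee for every regularization strength if each information state updates its reference in proportion to how often the opponent leads there (Theorem 6.2).

The negative results contradict no theorem of the 2020 paper, and they do not concern the measured strength of DeepNash.

### 1.1 Related Work

**Regularization and last-iterate convergence.** The monotone outer loop is a Bregman proximal point method (Eckstein, 1993). Related regularized methods are analyzed by Sokota et al. (2023), Liu et al. (2023) and Abe et al. (2024). For optimistic entropic methods, Lee et al. (2021) prove convergence in IIG with a unique equilibrium, and Orabona (2026) removes uniqueness on simplices. In these proofs the divergence does not depend on the opponent's policy. In R-NaD it does. Our positive results use strict complementarity as in Mertikopoulos et al. (2018). The repair has the predictor–corrector form of Solodov and Svaiter (2000) and Nemirovski (2004).

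**Action values and counterfactual values.** Counterfactual values (Zinkevich et al., 2007) differ from conditional action values by a reach probability (Srinivasan et al., 2018). Liu et al. (2024) obtain best-iterate convergence to a regularized equilibrium from action values, using forced exploration and depth-dependent learning rates. Kovařík and Lisý (2018) construct Hannan consistent learners that fail in tree search without counterfactual updates. Our counterexample concerns a standard algorithm with exact inner solutions.

**Cycles and computation.** Cycles of geometrically growing length go back to Shapley (1964); see also Gaunersdorfer and Hofbauer (1995). Cai et al. (2024) exploit accumulated scores to slow down entropic methods. Andrade et al. (2023) embed computation in replicator dynamics for general-sum games, and Chatziafratis et al. (2019) do so for online gradient descent. Our games are two-player zero-sum, so linear programming solves them in polynomial time.

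## 2 Warming up: An Accusation Game

Player 1 (he) hides at a location $a\in\mathbb Z_3$. Player 2 (she) sees only a clue $s\in\mathbb Z_3$. The clue is $a-1$ with probability $1-2\varepsilon$, and takes each other value with probability $\varepsilon$. She may pass, for payoff 0, or accuse location $s$. She wins $M$ if $s=a$ and loses 1 otherwise. For $\varepsilon\ll1/M$, always passing is optimal.

**The mechanism.** Suppose he plays $a$ with overwhelming probability. Clue $a$ is rare, but it is correct when it appears. R-NaD moves log-odds by *conditional* values, so she learns at speed $M$ to accuse after clue $a$. This makes location $a+1$ profitable for him.

Once he moves there, clue $a$ is frequent and wrong, but she unlearns it only at speed 1. Meanwhile she learns at speed $M$ to accuse after clue $a+1$. Each phase therefore lasts about $M$ times longer than the previous one, and she is almost always making a false accusation.

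**The remedy.** Weighting her updates by the probability of the clue would replace the speed $M$ by $\varepsilon M$ and remove the amplification. Sections 4 and 6 make both observations rigorous.

## 3 Background in Sequential Imperfect Information Games

Games are finite and have perfect recall, and all chance probabilities are positive. Let $V^i(\pi)$ be player $i$'s expected payoff. In a two-player zero-sum game, $u$ denotes player 1's payoff.

**Reach probabilities.** For an information state $x$ of player $i$, let $\rho^{\pi^i}(x)$ be the product of that player's action probabilities on the way to $x$. Let $\rho^{\pi^{-i}}(x)\in[0,1]$ be the probability of reaching $x$ when $i$ plays to reach it. The *sequence form* of $\pi$ has coordinates $\rho^{\pi^i}(x)\pi(a|x)$. Averages, limits and supports of policies refer to these coordinates.

**Exploitability.** Define
$$B(\sigma,\pi)=\sum_i\big[V^i(\sigma^i,\pi^{-i})-V^i(\pi)\big],\qquad \mathrm{NashConv}(\pi)=\max_\sigma B(\sigma,\pi).$$
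A game is *monotone* in the sense of Perolat et al. (2020) if $B(\sigma,\pi)+B(\pi,\sigma)\ge0$ for all $\sigma,\pi$. Two-player zero-sum games are monotone.

### 3.1 The Two Transformations

Fix a fully mixed reference $\mu$ and $\eta>0$. For positive weights $m_x$, let
$$\Xi(\sigma,\mu)=\sum_i\sum_{x\text{ of }i}m_x\,\rho^{\sigma^i}(x)\,\mathrm{KL}\big(\sigma(\cdot|x),\mu(\cdot|x)\big).$$
The **monotone transformation** subtracts from $V^i(\pi)$ player $i$'s part of $\eta\,\Xi(\pi,\mu)$, where $m_x$ is the number of histories in $x$.

Let $L^i$ be the sum of $\log\frac{\pi(a|x)}{\mu(a|x)}$ over player $i$'s decisions along a play. The **zero-sum transformation** gives player 1 the payoff $\mathbb E_\pi[u-\eta L^1+\eta L^2]$.

**Lemma 3.1.** *The zero-sum transformed game has a unique equilibrium $\pi=F_\eta(\mu)$, and it is fully mixed. Put $\kappa(x)=\eta\,\mathrm{KL}(\pi(\cdot|x),\mu(\cdot|x))$. Let $Q(x,a)$ be the conditional expectation, given $x$ and $a$, of the mover's payoff, plus $\kappa$ at the opponent's later decisions, minus $\kappa$ at the mover's later decisions. Then*
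$$\pi(a|x)\propto\mu(a|x)e^{Q(x,a)/\eta},\tag{1}$$
$$0\le\kappa(x)\le\big(\max_aQ(x,a)-\min_aQ(x,a)\big)\,\|\pi(\cdot|x)-\mu(\cdot|x)\|_{\rm TV},\tag{2}$$
*and, for every $\sigma$,*
$$\frac{B(\sigma,\pi)}{\eta}=\big(\mathbb E_{\sigma^1,\pi^2}L^1+\mathbb E_{\pi^1,\sigma^2}L^2\big)-\big(\mathbb E_{\sigma^1,\pi^2}L^2+\mathbb E_{\pi^1,\sigma^2}L^1\big).\tag{3}$$
*The last two expectations are KL divergences between distributions of play.* (Proof in Appendix A.)

### 3.2 Regularized Nash Dynamics

R-NaD is the iteration $\pi_k=F_{\eta_k}(\pi_{k-1})$. Put $t_k=\sum_{j\le k}1/\eta_j$, and let $\bar\pi_k$ be the average of $\pi_1,\dots,\pi_k$ with weights $1/\eta_j$.

**Definition 3.1.** A schedule is *subexponential* if $t_k\to\infty$ and $t_{k+1}/t_k\to1$.

This covers constant schedules, decay to a positive floor, and all polynomial decays. Some restriction is needed: if $\eta_k\max|\log\pi_{k-1}|\to0$, then (3) gives $\mathrm{NashConv}(\pi_k)\to0$ simply because the penalty vanishes.

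## 4 Divergence of R-NaD

From now on $M$ is a sufficiently large constant and $\theta=M^{-3/2}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We add a fourth action $*$ to the accusation game in two ways. In both, the game ends if no clue is shown.

- In $G$, action $*$ shows each clue with probability $\sqrt\varepsilon$, and any accusation after it is wrong. Player 1 also pays an action cost: $c_0=0$, $c_1=c_2=\theta/2$, $c_*=M^{-9}$.
- In $G'$, there are no costs. Action $*$ shows each clue with probability $\varepsilon$. It pays player 1 one unit if she then passes, and zero otherwise.

For small $\varepsilon$, all expected payoffs lie in $[-\theta,1]$, so NashConv never exceeds $1+\theta$.

**Theorem 4.1.** *Consider the statement*
$$\mathrm{NashConv}(\pi_k),\ \mathrm{NashConv}(\bar\pi_k)\ \ge\ 1-O(1/M)\quad\text{for all sufficiently large }k.\tag{4}$$

*(a) For every subexponential schedule and all sufficiently small $\varepsilon$, R-NaD started from the uniform policy in $G$ satisfies (4).*

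*(b) For all sufficiently small $\varepsilon$, the game $G'$ has a unique equilibrium, which is fully mixed. For every subexponential schedule, (4) holds in $G'$ for a nonempty open set of initial policies.* (Proof in Appendix C.)

In (a), equation (3) gives $\mathrm{NashConv}(\pi_1)\le\eta_1\log8$. So for small $\eta$ the first iterate is nearly optimal, and the outer loop then destroys it.

**Scores.** Let $p_k$ be his policy and $q_k(s)$ her probability of accusing after clue $s$. Write $p_k(a)\propto e^{P_a(t_k)}$, and let $R_s(t_k)$ be the log-odds of $q_k(s)$. Interpolate these *scores* linearly in $t$. By (1), on $(t_{k-1},t_k)$,
$$\dot P_a=u(a,q_k)+\sum_sw(s|a)\kappa_k(s),\qquad \dot R_s=\frac{\sum_ap_k(a)w(s|a)\gamma(a,s)}{\sum_ap_k(a)w(s|a)}.\tag{5}$$
Here $w(s|a)$ is the probability of the clue, and $\gamma(a,s)\in[-1,M]$ is her gain from accusing rather than passing.

Set $b(t)=3\log(1/\varepsilon)+4M/\eta_k$ on $(t_{k-1},t_k]$. A log-odds score is *on* if it is at least $b(t)$, and *off* if it is at most $-b(t)$. An action *leads* if its score exceeds every other action's by at least $b(t)$. The proof uses two properties of (5), for $a,s\in\mathbb Z_3$:

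- **(R1)** Always $-\theta\le\dot P_a\le2M$ and $|\dot P_*|\le\theta$. If $R_{a-1}$ is on, $|\dot P_a-1|\le\theta$. If it is off, $|\dot P_a|\le\theta$.
- **(R2)** Always $-1-\theta\le\dot R_s\le2M$. If $a$ leads, $|\dot R_a-M|\le\theta$ and $|\dot R_s+1|\le\theta$ for $s\ne a$.

Say that the scores are in *position* $(a,h)$ if
$$R_{a-1}=h,\qquad R_a,R_{a+1}\in\Big[-\frac{Mh}{10},-\frac h{M^3}\Big],$$
$$|P_a-P_{a-1}|\le\frac h{M^5},\qquad P_a-P_{a+1}\in\Big[\frac h{10M},\frac h4\Big],\qquad P_*\le P_a .$$

**Lemma 4.1.** *Suppose the scores are in position $(a_0,h_0)$ at a time $\tau_0\le Mh_0$. Suppose that from then on (R1) and (R2) hold and $b(t)\le M^{-7}\max(t,h_0)$. The coordinate $P_*$ may be absent. Then the scores are in positions $(a_0+\ell,h_\ell)$ at times $\tau_\ell$, where*
$$M/2\le h_{\ell+1}/h_\ell\le2M,\qquad\tau_{\ell+1}-\tau_\ell\le2h_\ell .$$
*For $\ell\ge1$, write $a=a_0+\ell$ and $h=h_\ell$. The phase $[\tau_\ell,\tau_{\ell+1}]$ has length $h(1+O(1/M))$, and during it:*

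1. *$b\le h/M^5$, and $a$ leads except during the first $3h/M^5$ units of time;*
2. *$R_{a+1}$ is off;*
3. *$R_a$ is on except during the first $O(h/M)$ units, and $R_{a-1}$ is on except during the last $O(h/M)$ units.*

(Proof in Appendix B.)

## 5 Universality of R-NaD

The cycle can serve as a clock. Sending many payoff-irrelevant histories to an information state makes its conditional values small, which freezes its policy. The clock can therefore decide which states learn and which hold their values.

A *NOR network* has $n$ gates, each with at most two inputs and two outputs. In each step, all gates simultaneously take the NOR of their inputs. This gives states $X(0),X(1),\ldots\in\{0,1\}^n$.

**Theorem 5.1.** *Fix a subexponential schedule. From a NOR network and $X(0)$ one can construct, in polynomial time, a zero-sum game with $O(n)$ histories in which each player moves at most once, with the following property. Player 2 has binary information states indexed by $\mathbb Z_3\times\{1,\dots,n\}$. For R-NaD started from the uniform policy, there are $k_0<k_1<\cdots$ such that $\pi_{k_\ell}$ plays $X_i(\ell)$ at state $(\ell+1,i)$ with probability at least $0.99$, for all $i$ and $\ell$.*

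**Corollary 5.1.** *Fix any $\eta>0$, or any subexponential schedule. Given an explicit two-player zero-sum game, it is PSPACE-hard to decide whether R-NaD from the uniform policy has $\mathrm{NashConv}(\pi_k)\to0$ or $\limsup_k\mathrm{NashConv}(\pi_k)\ge1/2$. This holds with payoffs bounded by an absolute constant and at most three decisions per play.* (Proofs in Appendix D.)

## 6 Convergence to an Exact Equilibrium

**The monotone transformation.** The next theorem proves the conjecture in Section 6 of Perolat et al. (2020).

**Theorem 6.1.** *Consider any monotone game, any $\eta>0$ and any fully mixed $\pi_0$. Let $\pi_k$ be the equilibrium of the monotone transformation with reference $\pi_{k-1}$. Then $\pi_k$ converges, in sequence form, to a Nash equilibrium.*

**The zero-sum transformation.** Keep the inner problem of R-NaD and change only the reference update:
$$\pi_k=F_\eta(\mu_{k-1}),\qquad\mu_k(\cdot|x)=\mu_{k-1}(\cdot|x)+\rho^{\pi_k^{-i}}(x)\big[\pi_k(\cdot|x)-\mu_{k-1}(\cdot|x)\big].\tag{6}$$
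R-NaD is (6) with the reach probability replaced by 1. No step of (6) divides by a reach probability.

**Theorem 6.2.** *Consider any two-player zero-sum game, any $\eta>0$ and any fully mixed $\mu_0$. Take $m_x=1$ in $\Xi$. Iteration (6) has the following properties.*

*(a) $\mathrm{NashConv}(\bar\pi_k)\le\eta\max_\sigma\Xi(\sigma,\mu_0)/k$.*

*(b) The distribution of play under the last iterate $\pi_k$ converges to that of a Nash equilibrium.*

*(c) If some equilibrium $\sigma$ has $\rho^{\sigma^{-i}}(x)>0$ at every information state, then $\pi_k$ itself converges to a Nash equilibrium.* (Proofs of both theorems in Appendix E.)

The condition in (c) holds when there is an interior equilibrium. It also holds in $G$, in $G'$, and in any game after chance is made to randomize each action with a small positive probability.

## 7 Conclusion

The two transformations of Perolat et al. behave very differently under iteration. The monotone one always finds an equilibrium. The zero-sum one can lose an almost optimal policy permanently, and can carry out any polynomial-space computation. Weighting the reference update by reach restores a Lyapunov function without changing the inner problem.

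Two questions remain open. In Theorem 4.1(a), $\varepsilon$ depends on the schedule, and we do not know whether one game defeats every constant $\eta$ from the uniform policy. We also do not know whether the condition in Theorem 6.2(c) can be removed.

## A Proof of Lemma 3.1

In sequence form the transformed payoff is continuous and concave–convex, so it has a saddle point $\pi$. Suppose an action has probability zero at a state that $\pi$ reaches. Moving mass $\delta$ to it gains order $\delta\log(1/\delta)$ in entropy and costs $O(\delta)$, a contradiction. By induction from the root, $\pi$ is fully mixed. Best responses to a fully mixed opponent are unique by strict concavity. Saddle points are interchangeable, so $\pi$ is unique.

Equation (1) is the first-order condition at $x$. Inequality (2) follows from
$$\kappa(x)\le\eta\,\mathrm{KL}(\pi_x,\mu_x)+\eta\,\mathrm{KL}(\mu_x,\pi_x)=\langle\pi_x-\mu_x,Q(x,\cdot)\rangle,$$
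where $\pi_x=\pi(\cdot|x)$.

For (3), hold $L^1,L^2$ fixed and treat $u-\eta L^1+\eta L^2$ as an ordinary terminal payoff. By (1), all actions at a state have the same value under $\pi$. Changing one player's decisions one at a time, earliest first, therefore leaves the expected payoff unchanged. Equating its values at $(\sigma^1,\pi^2)$ and $(\pi^1,\sigma^2)$ gives (3). Finally, $\mathbb E_{\sigma^1,\pi^2}L^2$ is the KL divergence between play under $(\sigma^1,\pi^2)$ and play under $(\sigma^1,\mu^2)$. The other term is symmetric. ∎

## B Proof of Lemma 4.1

Suppose the scores are in position $(0,h)$ at a time $\tau\le Mh$, with $h\ge h_0$. Measure time from $\tau$, and put
$$\beta=h/M^5,\qquad g=P_0(0)-P_1(0),\qquad d=-R_0(0)/M\le h/10 .$$
Then $b\le\beta$ on $[0,2h]$. Let $T$ be the first time at which $P_0-P_1=\beta$, or $R_1=-\beta$, or $t=2h$. All estimates below are on $[0,T]$.

**Action 0 leads.** Since $R_1$ is off, $|\dot P_2|\le\theta$. Since $\dot R_2\ge-1-\theta$, the score $R_2$ is on until time $h/2$. So $P_0$ gains on $P_2$ and $P_*$ at rate at least $1-2\theta$ until $h/2$, and afterwards loses at rate at most $2\theta$. Hence action 0 leads by at least $\beta$ on $[3\beta,T]$.

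**Her scores.** During $[0,3\beta]$ each score moves by $O(M\beta)$, so $R_0$ and $R_1$ stay strictly below $-\beta$. Afterwards $R_1$ decreases, so it does not trigger $T$. By (R2),
$$R_0=M(t-d)+O(\theta h),\quad R_1=R_1(0)-t+O(\theta h),\quad R_2=h-t+O(\theta h).$$

**His scores.** Each of $R_0,R_2$ spends time $O(\beta)$ in $[-\beta,\beta]$. These times change his scores by $O(M\beta)=O(\theta h)$. By (R1), $P_2-P_2(0)=O(\theta h)$ and
$$P_0-P_0(0)=\min(t,h)+O(\theta h),\qquad P_1-P_1(0)=(t-d)_++O(\theta h).$$
Since $g\ge h/(10M)$ is much larger than $\theta h$, we get
$$T=h+g+d+O(\theta h)<2h,\qquad P_0(T)-P_1(T)=\beta .$$

**The next position.** Put $h'=R_0(T)=M(h+g)(1+O(\theta))$, which lies in $[Mh/2,2Mh]$. At time $T$,
$$R_1\in[-Mh/5,-h/2],\qquad R_2\in[-h,-h/(20M)],$$
$$P_1-P_2=h+O(\theta h),\qquad P_*\le P_1.$$
This is position $(1,h')$, and $\tau+T\le Mh'$. The argument repeats by cyclic symmetry. In each later phase, $g$ and $d$ are $O(h/M)$, so the displayed estimates give properties 1–3. ∎

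## C Proof of Theorem 4.1

### C.1 The conditions (R1) and (R2)

By (2), $0\le\kappa_k(s)\le(M+1)|q_k(s)-q_{k-1}(s)|$. Thus, for $a\in\mathbb Z_3$,
$$\dot P_a=q_k(a-1)+\kappa_k(a-1)-c_a+O(M\varepsilon),\qquad\dot P_*=-c_*+O(M\sqrt\varepsilon),$$
with zero costs in $G'$. A score, or a difference of his scores, moves by at most $4M/\eta_k$ in step $k$. So if $R_s$ is on (or off) at some time in that step, both $q_{k-1}(s)$ and $q_k(s)$ are within $\varepsilon^3$ of 1 (or 0). This gives (R1).

If $a$ leads, every other action has probability at most $\varepsilon^3p_k(a)$. Action $a$ shows each clue with probability at least $\varepsilon$. So each of her beliefs puts mass $1-O(\varepsilon^2)$ on $a$, which gives (R2).

### C.2 Starting from the uniform policy in $G$

Put $H=c_*^{-1}\log(1/\sqrt\varepsilon)$ and $H_\pm=(1\pm M^{-2})H$. Here and in Appendix D, $o(\cdot)$ refers to $\varepsilon\to0$ with $M$ and the schedule fixed. Because the schedule is subexponential, all steps starting before $2H$ have length $o(H)$, and $b(t)\le t/M^7$ for $t\ge H$. All scores start at zero.

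**Up to time $H_-$.** We show by induction on steps that all three slopes $\dot R_s$ equal $-1+o(1)$. Suppose they were at most $-1/2$ before step $k$. Then the earlier $q_j(s)$ decrease and satisfy $q_j(s)\le e^{-t_j/2}$. The time integral of $q+\kappa$ is therefore $o(H)$. Step $k$ has length $o(H)$, so for all four actions
$$P_a(t)=-c_at+o(H)\qquad(t\le t_k),\tag{7}$$
uniformly in $k$. Consequently, for $a\in\mathbb Z_3$,
$$\frac{\varepsilon\,p_k(a)}{\sqrt\varepsilon\,p_k(*)}\le\exp\big(-c_*M^{-2}H+o(H)\big)=o(1).\tag{8}$$
So an accusation is correct with conditional probability $o(1)$, which completes the induction.

**Action $*$ disappears.** Between $H_-$ and $H_+$ her scores move by $O(H/M)$. Hence $R_s=-H(1+O(1/M))$ there, and (7) remains valid. Also $\dot P_0-\dot P_*\ge c_*-o(1)>0$ at all times. From $H_+$ on, this gives
$$\frac{\sqrt\varepsilon\,p_k(*)}{\varepsilon\,p_k(0)}=o(1).\tag{9}$$
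Thus $*$ has negligible weight in each of her beliefs, and (R1) and (R2) hold with $P_*$ deleted.

**The first position.** At $H_+$, action 0 is ahead of 1 and 2 by $c_1H(1+O(1/M))$. While it leads, $R_0$ rises at rate $M\pm\theta$ and $R_1,R_2$ fall. So $R_0$ turns on after time $O(H/M)$, during which the two gaps change by $O(c_1H/M)$.

Then $P_1$ rises at rate $1\pm\theta$. After a further time $c_1H(1+O(1/M))$, it first comes within $2H/M^7$ of $P_0$. Call this time $\tau_0$. Up to factors $1+O(1/M)$, we then have
$$\tau_0=H,\quad h_0:=R_0=Mc_1H=\frac H{2\sqrt M},\quad R_1=R_2=-H,\quad P_1-P_2=\frac{h_0}M .$$
This is position $(1,h_0)$ with $\tau_0\le Mh_0$, so Lemma 4.1 applies.

The arguments of C.1 and C.2 are unchanged if each slope in (5) is perturbed by at most $\varepsilon^{1/3}$. Appendix D uses this.

### C.3 The game $G'$

Let $A$ be the circulant matrix with $(Aq)_a=(1-2\varepsilon)q(a-1)-\varepsilon Mq(a)+\varepsilon q(a+1)$. For small $\varepsilon$ it is invertible, and its row and column sums are positive. The indifference conditions are
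$$Aq=\varepsilon\sum_s(1-q(s))\,\mathbf 1,\qquad A^\top(p(a))_{a\in\mathbb Z_3}=\varepsilon\,p(*)\,\mathbf 1 .$$
They force $q$ and $p$ to be constant on $\mathbb Z_3$, and then have a unique normalized solution, which is fully mixed. By interchangeability, every equilibrium satisfies these conditions, so this is the only one.

Given a schedule, $b(t)\le M^{-7}\max(t,h_0)$ holds for all $t$ once $h_0$ is large. The initial policies in a position $(0,h_0)$ with $h_0$ large contain an open set. Lemma 4.1 applies to them with $\tau_0=0$.

### C.4 Exploitability

Always passing holds him to at most $3\varepsilon$, while action $s+1$ earns at least $q(s)-\theta$. Hence $\mathrm{NashConv}(p,q)\ge\max_sq(s)-2\theta$. By Lemma 4.1, some $R_s$ is on at every late time. This proves (4) for $\pi_k$.

For $\ell\ge2$ we have $\tau_\ell=O(h_\ell/M)$. If $t$ lies in phase $\ell+1$, property 3 for phases $\ell$ and $\ell+1$ shows that $R_{a_0+\ell}$ is on during all but an $O(1/M)$ fraction of $[0,t]$. This proves (4) for $\bar\pi_k$. ∎

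## D Proofs for Section 5

### D.1 The construction

Call her new states $(j,i)$ *registers*, with *layer* $j\in\mathbb Z_3$. With probability $1-\varepsilon^2$, chance selects the game $G$, modified as follows.

- After $a\in\mathbb Z_3$, with probability $\varepsilon$ (taken from clue $a-1$), she is sent to a uniform register outside layer $a$. Her action there has no effect on the payoff.
- After $*$, with probability $\sqrt\varepsilon$ (taken from ending the game), she is sent to a uniform register $(j,i)$. She gains 1 if she plays $X_i(0)$.

With probability $\varepsilon^2$, chance instead selects a uniform *wire* $(j,i)$ and tells him which. He chooses $v\in\{0,1\}$. Chance then sends her to one of four destinations uniformly, where she chooses $y\in\{0,1\}$.

- Three destinations are *inputs*: the registers of layer $j-1$ that feed gate $i$, and clue $j+1$, where $y=1$ means accusing. He receives $v(4/3-8y)$. A missing input is a terminal history with $y=0$.
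- The fourth is register $(j,i)$. He receives $-y(2v-1)$.

She observes only her clue or register. The destination does not depend on $v$, so the $\kappa$ terms cancel, and the wire's log-odds has slope
$$1-2\sum_{\text{inputs}}\Pr(y=1)-\tfrac12\Pr(y=1\text{ at }(j,i)).\tag{10}$$
This is at least $1/4$ if all inputs are off, and at most $-1/2$ if some input is on.

A register's slope is the weighted average of the following gains from playing 1, where $\hat v=\Pr(v=1)$.

| Source | Gain | Weight |
|---|---|---|
| Its own wire | $2\hat v-1$ | $\varepsilon^2/(12n)$ |
| Each of at most two wires reading it | $8\hat v$ | $\varepsilon^2/(12n)$ |
| Action $a\in\mathbb Z_3$ outside its layer | $0$ | $(1-\varepsilon^2)\,\varepsilon\,p(a)/(2n)$ |
| Action $*$ | $2X_i(0)-1$ | $(1-\varepsilon^2)\sqrt\varepsilon\,p(*)/(3n)$ |

All wire and register slopes are at most 8 in absolute value. The slopes in (5) are perturbed by $O(M\sqrt\varepsilon)$, uniformly in $n$. So Appendix C.2 and Lemma 4.1 apply, with $a_0=1$ and with $\varepsilon$ independent of $n$. Choose $M$ and $1/\varepsilon$ to be perfect squares, so that all data are rational.

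### D.2 Proof of Theorem 5.1

We claim that at $\tau_{\ell+1}$ the registers of layer $\ell+1$ encode $X(\ell)$, with scores of magnitude at least $h_\ell/10$.

By (8), action $*$ dominates every register's weights until $H_-$. Only $O(H/\sqrt M)$ further time passes before $\tau_1$. This proves the claim for $\ell=0$.

Now consider phase $\ell\ge1$, with $a=\ell+1$ and $h=h_\ell$. Since $\tau_\ell=O(h/\sqrt M)$, all wire and register scores start the phase at size $O(h/\sqrt M)$.

1. While $a$ leads, the table and (9) show that registers outside layer $a$ have slope $o(1)$. They move by $O(h/M^5)$ during the phase. So layer $a-1$ holds $X(\ell-1)$ throughout, with every register on or off.
2. Each wire outside layer $a$ reads clue $a$ or $a-1$. By property 3 and (10), it is off after time $O(h/\sqrt M)$, and it ends the phase with score at most $-h/10$.
3. The wires of layer $a$ read clue $a+1$, which is off. By step 1 and (10), after time $O(h/\sqrt M)$ they are on or off according to $X(\ell)$.
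4. For $t\ge5H$ we have $p(*)\le\varepsilon^2$, because $\dot P_0-\dot P_*\ge c_*-o(1)$. Also $5H=O(h/\sqrt M)$. So after time $O(h/\sqrt M)$, wires carry all but $o(1)$ of the weight at the registers of layer $a$. By steps 2 and 3, these registers move towards $X(\ell)$ at speed at least $1/4$.

Their final magnitude is at least $h/4-O(h/\sqrt M)\ge h/10$, which proves the claim. By step 1, any $k_\ell$ with $t_{k_\ell}$ inside phase $\ell+1$ has the required property. Such an index exists because steps are shorter than $b$. ∎

### D.3 Proof of Corollary 5.1

**The network.** Take a halting polynomial-space machine and an input. Encode each configuration bit together with its negation. One step of the machine is then a layered monotone circuit with fan-in and fan-out at most two. Let it fix halting configurations. Replace each layer by two NOR layers, feed the outputs back to the inputs, and initialize the layers by evaluating them on the initial configuration.

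The network carries interleaved copies of the run. Hence it can be given a gate $f$ that is eventually always 1 if the machine rejects, and eventually always 0 otherwise. Add a gate $e=\mathrm{NOR}(f,e)$, initially 0. It is eventually 0 if the machine rejects, and eventually alternates otherwise. Take $f$ to be 0 until rejection and 1 from then on, which holds because the copies advance in order. Then $e$ is never 1 at two steps that are three apart.

**The game.** Use D.1 with $\varepsilon\le1/n$, and let $E$ be register $(0,e)$. Give player 1 an initial choice among three actions:

- *quit*, for payoff 0;
- *enter* the game of D.1, paying $M^2$;
- *attack*, which sends her to $E$ and pays him 1 if she plays 1, and $-M^{10}$ otherwise.

The probability of entering cancels from all her beliefs except the one at $E$. By (2), the score of entering has slope in $[-2M^2,-M^2/2]$. The clock slopes are still perturbed by less than $\varepsilon^{1/3}$.

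**The attack stays negligible.** Let $D$ be the score of entering minus that of attacking. If $D\ge5\log(1/\varepsilon)$ at the end of a step, the attack changes the slope at $E$ by $o(1)$ in that step.

Until $H_-$, both the attack and action $*$ push $E$ towards 0. So her probability of playing 1 there decreases from $1/2$, and the integral of $\kappa(E)$ is $o(H)$ by (2). Hence $D(t)\ge M^{10}t/4-o(H)$ on $[0,H_-]$. The attack is therefore negligible after time $O(c_*H/M^{10})+o(H)$. By then it has moved the score of $E$ by at most $H$, which does not affect D.2.

After $H_-$, as long as $D(t)\ge t$, the analysis of D.2 applies. During this time $\dot D\ge-3M^2$, and $\dot D\ge M^{10}/2$ whenever $E$ is off. Register $E$ is written every third phase, and at least one of any two successive writes is 0.

So if $t$ lies in phase 7 or later, $E$ was off throughout one of the six preceding phases, which has length $\Omega(t/M^6)$. For earlier $t$, use $D(H_-)\ge M^{10}H/5$ and $t=O(M^6H)$. In both cases
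$$D(t)\ge\Omega(M^4t)-3M^2t\ge2t .$$
By continuity, $D(t)\ge t$ holds forever.

**Exploitability.** He quits with probability tending to 1, and entering is never profitable. Writing $y_k$ for her probability of playing 1 at $E$, we obtain
$$\mathrm{NashConv}(\pi_k)-\max\{0,\;y_k-M^{10}(1-y_k)\}\to0 .$$
If the machine accepts, $y_k\ge1-\varepsilon^3$ infinitely often, so the limsup is at least $1/2$.

If it rejects, all late writes are 0, so $E$ is off between writes. It also stays off during a late write. Both wires attached to $E$ begin that phase off, by step 2. Its own wire stays off by (10). The wire reading it has clue input 2, which is on until the last $O(h/M)$ units of the phase, so it stays off too. Hence the score of $E$ cannot increase, and it starts below $-h_{\ell-3}/20\le-h_\ell/M^5$. Thus $y_k\le\varepsilon^3$ eventually, and $\mathrm{NashConv}(\pi_k)\to0$. ∎

## E Proofs for Section 6

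### E.1 Monotone games

Let $v(z)$ collect the gradients of the $V^i$ with respect to their own sequence forms. Monotonicity says that $\langle v(z)-v(z'),z-z'\rangle\le0$. So the quadratic form $d\mapsto\langle Dv(z)d,d\rangle$ is negative semidefinite on feasible directions. It vanishes on each single player's directions, by multilinearity. The null vectors of a semidefinite form make up a subspace, so it vanishes identically. Integrating along segments gives $B(\sigma,\pi)=-B(\pi,\sigma)$. In particular $B$ is affine in each argument.

Tucker (1956) proved that for every skew-symmetric matrix $S$ there is $\xi\ge0$ with $S\xi\ge0$ and $\xi+S\xi>0$. Apply this to $-B$ on the vertices of the sequence-form polytope, normalize $\xi$, and let $z^*$ be the resulting mixture.

Then $B(z^*,\cdot)\ge0$. Since $\xi^\top S\xi=0$, equality holds at exactly the vertices charged by $\xi$. So $z^*$ is an equilibrium in the relative interior of the face
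$$\Phi=\{\sigma:B(z^*,\sigma)=0\}=\{\sigma:\operatorname{supp}\sigma\subseteq\operatorname{supp}z^*\}.$$
Every equilibrium lies in $\Phi$. Decomposing into vertices shows that $\operatorname{dist}(\sigma,\Phi)\le C\,B(z^*,\sigma)$ for a constant $C$.

**Lemma E.1.** *Suppose fully mixed policies $\mu_k,\pi_k$ satisfy, for all $\sigma$,*
$$\Delta_k(\sigma):=\eta\big[\Xi(\sigma,\mu_{k-1})-\Xi(\sigma,\mu_k)\big]-B(\sigma,\pi_k)\ge0.\tag{11}$$
*Then:*

1. *$\mathrm{NashConv}(\bar\pi_k)\le\eta\max_\sigma\Xi(\sigma,\mu_0)/k$.*
2. *$\operatorname{dist}(\pi_k,\Phi)$ is summable, $\Delta_k(\sigma)$ is summable for each $\sigma\in\Phi$, and $\mu_k(a|x)$ is bounded away from zero on the support of $z^*$.*
3. *If also $B(\sigma,\mu_k)\to0$ for all $\sigma\in\Phi$, then $\mu_k$ converges to a point of $\Phi$.*

*Proof.* Summing (11) gives the first claim. Taking $\sigma=z^*$ shows that $B(z^*,\pi_k)$ and $\Delta_k(z^*)$ are summable and that $\Xi(z^*,\mu_k)$ is bounded. The function $\Delta_k$ is affine and nonnegative, and $z^*$ is relatively interior to $\Phi$. Hence $\Delta_k(\sigma)\le C_\sigma\Delta_k(z^*)$ on $\Phi$. This gives the second claim.

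For the third, let $\bar z$ be a limit point of $\mu_k$. Then $B(\sigma,\bar z)=0$ for all $\sigma\in\Phi$, and $\sigma=z^*$ shows that $\bar z\in\Phi$. The affine function $B(\bar z,\cdot)$ vanishes on $\Phi$, so $B(\bar z,\pi_k)$ is absolutely summable. By (11), $\Xi(\bar z,\mu_k)$ converges. It tends to zero along a subsequence, hence along the whole sequence. So $\mu_k\to\bar z$. ∎

### E.2 Proof of Theorem 6.1

Each $\pi_k$ is fully mixed, as in Appendix A. The function $\Xi$ is the Bregman divergence of the weighted dilated entropy. First-order optimality and the three-point identity give (11) with $\mu_k=\pi_k$ and $\Delta_k=\eta\,\Xi(\pi_k,\pi_{k-1})$.

By Lemma E.1(2) and Pinsker's inequality, $\pi_k(a|x)/\pi_{k-1}(a|x)\to1$ on the support of $z^*$. So for $\sigma\in\Phi$ the bracket in (11) tends to zero, and $B(\sigma,\pi_k)\to0$. By part 3, $\pi_k$ converges. Its averages have the same limit, which is an equilibrium by part 1. ∎

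### E.3 Proof of Theorem 6.2

Concavity of the logarithm in (6) gives
$$\log\frac{\mu_k(a|x)}{\mu_{k-1}(a|x)}\ge\rho^{\pi_k^{-i}}(x)\log\frac{\pi_k(a|x)}{\mu_{k-1}(a|x)} .$$
Multiply by $\rho^{\sigma^i}(x)\sigma(a|x)$, sum over $(x,a)$, and apply (3). This yields
$$\Delta_k(\sigma)\ge\eta\big(\mathbb E_{\sigma^1,\pi_k^2}L^2+\mathbb E_{\pi_k^1,\sigma^2}L^1\big)\ge0.\tag{12}$$
Lemma E.1 now gives (a).

Call a state $x$, and its sequence-form coordinates, *live* if the opponent's reach to $x$ is positive under $z^*$. Since $\Delta_k(z^*)\to0$, (12) and Pinsker's inequality show that $\pi_k-\mu_{k-1}\to0$ on all live coordinates.

Take $(x,a)$ in the support of $z^*$. If $x$ is live, Lemma E.1(2) then gives $\pi_k(a|x)-\mu_{k-1}(a|x)\to0$. If $x$ is not live, $\rho^{\pi_k^{-i}}(x)\to0$ because $\operatorname{dist}(\pi_k,\Phi)\to0$. In both cases (6) gives $\mu_k(a|x)/\mu_{k-1}(a|x)\to1$.

By (11), $B(\sigma,\pi_k)\to0$ for $\sigma\in\Phi$. For such $\sigma$, the function $B(\sigma,\cdot)$ depends only on live coordinates, so $B(\sigma,\mu_k)\to0$ too. By Lemma E.1(3), $\mu_k$ converges to some $\bar z\in\Phi$.

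Every limit point of $\pi_k$ or of $\bar\pi_k$ therefore lies in $\Phi$ and agrees with $\bar z$ on live coordinates. All such profiles induce the same distribution of play. Indeed, a play of positive probability under $z^*$ involves only live coordinates, and every other play has probability zero throughout $\Phi$. Limit points of $\bar\pi_k$ are equilibria by (a), which proves (b).

Under the condition in (c) every state is live, because every equilibrium lies in $\Phi$. Then $\pi_k$ and $\bar\pi_k$ both converge to $\bar z$, which is an equilibrium by (a). ∎
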